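# An Almost Pseudopolynomial Bound for Planar Projections of the Knapsack Polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal P$ be a 0-1 knapsack polyhedron with $n$ items, positive integer weights and capacity $b$, and let $nb\le N$. It is shown that every projection of $\mathcal P$ onto a plane has at most $N^{O((\log\log N)^2)}$ vertices. The same bound therefore holds for the number of breakpoints of a knapsack problem whose profits are arbitrary affine functions of one parameter. The bound inherited from the dynamic programming network is $N^{O(\log N)}$, and general networks of the same size attain it. It is also shown that the worst case for knapsacks is at least $N^{(\log\log N)^{\gamma}}$ for an absolute constant $\gamma>0$, so that only the power of $\log\log N$ remains undetermined.

## 1 Introduction

Much of what can be done efficiently with a knapsack constraint is done by way of a single network. The dynamic programming recursion has $O(nb)$ states, feasible solutions correspond to paths through these states, and questions about knapsacks become questions about longest paths. The translation discards one piece of information, namely that the items could have been taken in any order. This paper concerns a question for which that information makes a large difference.

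Boyd [4] used the network to formulate exact separation for the knapsack polyhedron $\mathcal P$ as a linear program of pseudopolynomial size, and showed that its primal and dual polyhedra project onto $\mathcal P$ and its polar. For a point $\hat x$ the dual amounts to maximizing $\mu\hat x-\max\{\mu x:x\in\mathcal P\}$ over a cube, and for fixed $\mu$ it is evaluated by dynamic programming. He asked whether this structure leads to a combinatorial separation algorithm. The most basic combinatorial operation available is to move $\mu$ along a line and update the optimal path whenever it changes. The paths encountered correspond to vertices of a projection of $\mathcal P$ onto a plane, and it is natural to ask whether their number, like the size of the formulation, is pseudopolynomial.

The same number governs parametric and bicriteria knapsack problems, which are surveyed in [17]. Carstensen [5] showed that it can be exponential in $\sqrt n$ when the weights are large. In terms of $N=nb$, the best bound known to us is $N^{O(\log N)}$, which follows from Gusfield's theorem on parametric shortest paths [13]. That theorem is tight for general networks [6] and even for planar ones [12], so an improvement must use the arithmetic of the knapsack. A polynomial bound would have followed from the $\tau$-conjecture for Newton polygons [16], since interpolation expresses the generating function of the solutions of a given weight as a short sum of products of binomials. That conjecture has recently been disproved [1]. The connection between planar projections and algebraic complexity is developed in [14].

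In this paper we prove the upper bound $N^{O((\log\log N)^2)}$, with no restriction on the profits. The proof is elementary. We show that a typical fragment of an optimal solution remains optimal even when items may be exchanged many times over, and that fragments with this stronger property are few. The first step adapts a sunflower argument of Erdős and Sárközy [11].

We also demonstrate that a power of $\log\log N$ in the exponent is unavoidable. The construction uses the fact, due to Dvir and Liu [8], that a Fourier matrix is the sum of a sparse matrix and a matrix of low rank. We need control over the numbers in such a decomposition and so give a proof, which follows their plan together with ideas on Kronecker products found in Alman [2] and Kivva [15].

## 2 The Parametric Problem

The parametric knapsack problem is the following.

$$
(K_\lambda)\qquad \max\ \sum_{j=1}^n(q_j+\lambda p_j)x_j\quad\text{s.t.}\quad\sum_{j=1}^n a_jx_j\le b,\quad x_j\in\{0,1\}.
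$$

Here $b$ and the $a_j\le b$ are positive integers, and $p,q\in\mathbb R^n$ are arbitrary. We let $\mathcal P$ denote the convex hull of the feasible solutions. We let $\mathrm{sh}(N)$ denote the largest number of vertices of a polygon $\{(px,qx):x\in\mathcal P\}$ with $nb\le N$. Throughout, $N$ is large, logarithms are binary, and implied constants are absolute unless stated otherwise.

It is convenient to forget the capacity. In this section and the next, a *system* consists of $n\le N$ items with integer weights of either sign, $|a_j|\le N^2$, and a profit vector $c(\lambda)=q+\lambda p$ such that $p\delta\ne0$ for every nonzero $\delta\in\{0,\pm1\}^n$. Sets of items have at most $N^4$ different weights, and two distinct sets have equal profit for exactly one $\lambda$.

A set $X\subseteq J$ is *optimal in $J$ at $\lambda$* if its profit strictly exceeds that of every other subset of $J$ of the same weight. It is *optimal in $J$* if this holds for some $\lambda$, and $J$ is omitted when it is the set of all items. Two facts will be used repeatedly.

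- The values of $\lambda$ at which $X$ is optimal in $J$ form an open interval. Distinct sets of the same weight have disjoint intervals.
- If $X$ is optimal in $J$ at $\lambda$ and $J'\subseteq J$, then $X\cap J'$ is optimal in $J'$ at $\lambda$.

Each vertex of a planar projection of $\mathcal P$ is exposed by an objective $\pm(q+\lambda p)$. After a small generic perturbation of $p$ and $q$, these finitely many objectives have distinct unique maximizers, and each maximizer beats every other set of its weight. At least half of the objectives carry the same sign. Thus $\mathrm{sh}(N)$ is at most twice the largest number of optimal sets in a system with $n\max|a_j|\le N$.

We first record two counting tools. Part (a) of the first is Gusfield's halving argument [13], and part (b) is the sampling argument of Clarkson and Shor [7].

**Lemma 1** *Let $J$ be a set of items, and let $s\ge1$ and $\ell\ge2$ be integers.*

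*(a) At most $N^{O(\log 2s)}$ sets of size at most $s$ are optimal in $J$.*

*(b) At most $\ell^sN^{O(\log 2s)}$ sets of size at most $s$ are contained in a set of size at most $\ell$ that is optimal in $J$.*

*Proof.* Order $J$. The maximum profit of a subset of a given interval of $J$, with given weight and given size, is a convex piecewise linear function of $\lambda$. Let $\varphi(s)$ be the largest number of pieces of such a function for sizes up to $s$. Clearly $\varphi(1)\le n$.

Cutting a set into two nearly equal consecutive halves expresses the function as a maximum of sums of two such functions. The maximum is over at most $N^5$ choices of the cut and of the weight on its left. A sum or maximum of convex piecewise linear functions has no more pieces than its terms have together. Hence $\varphi(s)\le2N^5\varphi(\lceil s/2\rceil)$. Distinct optimal sets of the same size and weight give distinct pieces, and (a) follows.

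For (b), form $J'$ by keeping each item of $J$ independently with probability $1/\ell$. Let $|A|\le s$ and $A\subseteq Y$, where $Y$ is optimal in $J$ and $|Y|\le\ell$. With probability at least $\ell^{-s}(1-1/\ell)^\ell\ge\ell^{-s}/4$ we have $Y\cap J'=A$, and then $A$ is optimal in $J'$. Apply (a) to $J'$ and take expectations. $\square$

The second tool is essentially a lemma of Goemans, reported in [18].

**Lemma 2** *For any $f\in\mathbb R^n$, the nonzero numbers $|f\delta|$ with $\delta\in\{0,\pm1\}^n$ lie in $O(n\log 2n)$ of the intervals $[2^e,2^{e+1})$, $e\in\mathbb Z$.*

*Proof.* From every second occupied interval choose one $\delta$ with $f\delta>0$, obtaining $T$ vectors. Successive values differ by a factor greater than 2. The $2^T$ subset sums of these vectors are therefore distinct, so $2^T\le(2T+1)^n$. $\square$

## 3 Stable Solutions and the Upper Bound

A *relation* is an integer vector $u$ with $au=0$. A vector $u$ is *admissible at $X$* if $u_j\le0$ for $j\in X$ and $u_j\ge0$ for $j\notin X$. Optimality of $X$ says that every nonzero admissible relation with entries $0,\pm1$ loses profit.

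Call $X$ *$M$-stable in $J$ at $\lambda$* if it is optimal in $J$ at $\lambda$ and $c(\lambda)u\le0$ for every admissible relation $u$ supported on $J$ with $\|u\|_1\le M$. Conceptually, $X$ cannot be improved by a short exchange even if an item may be added or removed several times. An optimal set need not be stable, but nearly all of its fragments are.

**Theorem 1** *Let $X$ be optimal at $\lambda$, let $M\ge2$ be an integer, and put $t=\lceil4M\log N\rceil$. In any partition of the items, there are fewer than $2Mt^2$ parts $J_i$ for which $X\cap J_i$ is not $M$-stable in $J_i$ at $\lambda$.*

*Proof.* Suppose there are $2Mt^2$ such parts. Each supports an admissible relation $u^i$ with $\|u^i\|_1\le M$ and $c(\lambda)u^i>0$. Write $u^i=\sum_{m=1}^Mu^{i,m}$, where each term is zero or an admissible signed unit vector on $J_i$. To a set $I$ of these parts assign the *signature*

$$
\Big(\sum_{i\in I}au^{i,m}\Big)_{m=1,\dots,M}.
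$$

The entries of a signature sum to zero. There are at most $N^{4M}\le2^t$ signatures, while there are at least $(2Mt)^t$ sets $I$ of size $t$. So more than $t!(M-1)^t$ of these sets share a signature.

The sunflower lemma [10] states that among more than $t!(M-1)^t$ sets of size $t$ there are $M$ whose pairwise intersections all coincide. Deleting the common intersection leaves disjoint nonempty sets $I_1,\dots,I_M$ with equal signatures. For $r=1,\dots,M$ put

$$
v^r=\sum_{m=1}^M\ \sum_{i\in I_m}u^{i,m+r},
$$

where $m+r$ is taken modulo $M$. The vector $v^r$ uses at most one item from each part, so it is admissible with entries $0,\pm1$. Its weight is the sum of the entries of the common signature, which is zero. Finally, $\sum_rv^r$ is the sum of the $u^i$ over $i\in I_1\cup\dots\cup I_M$, and this has positive profit. Some $v^r$ therefore improves $X$, a contradiction. $\square$

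Lemma 1 allows $N^{O(\log\ell)}$ optimal sets of size $\ell$. For stable sets the dependence on $\ell$ disappears.

**Theorem 2** *Consider a system in which sets of equal weight have equal size. Let $J$ be a set of items and let $2\le\ell\le N$ be an integer. At most $N^{O(\log\log N)}$ sets of size at most $\ell$ are $10\ell^3$-stable in $J$ at some $\lambda$.*

*Proof.* Let $Y$ be such a set, stable at $\lambda$, and let $\lambda^+$ be the right end of the interval on which $Y$ is optimal in $J$. At most one set of each weight has $\lambda^+=\infty$, so assume $\lambda^+$ is finite. Let $Y'$ be the set of the same weight that is optimal in $J$ just beyond $\lambda^+$. Then $|Y'|=|Y|$. The difference $\delta$ of the incidence vectors of $Y'$ and $Y$ is a relation admissible at $Y$, with $\|\delta\|_1\le2\ell$ and

$$
h:=-c(\lambda)\delta=(\lambda^+-\lambda)\,p\delta>0 .
$$

We proceed by locating $\lambda^+$ approximately from a small amount of data.

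*Step 1: a small set $S$.* Let $S$ be a maximal subset of the support of $\delta$ that supports no nonzero relation $u$ with $\|u\|_\infty\le\ell$. The vectors in $\{0,\dots,\ell\}^S$ have distinct weights, so $(\ell+1)^{|S|}\le N^5$. Thus $|S|\le s:=\lfloor5\log N/\log(\ell+1)\rfloor$. Now $S$ is the union of a subset of $Y$ and a subset of $Y'$, and $\ell^s\le N^5$. By Lemma 1(b) there are $N^{O(\log\log N)}$ possibilities for $S$.

*Step 2: a set $U$ containing the support of $\delta$.* Let $\mathcal R$ be the set of relations $u$ on $J$ with $\|u\|_\infty\le\ell$ that have exactly one nonzero entry outside $S$. Then $|\mathcal R|\le n(2\ell+1)^{s+1}=N^{O(1)}$. Define

$$
U=S\cup\{j:\ u_j\ne0\text{ for some }u\in\mathcal R\text{ with }|c(\lambda)u|\le\ell h\}.
$$

Given $S$, the set $U$ is determined by the face containing the point $(\lambda,\ell h)$ in the planar arrangement of the graphs of the affine functions $\pm c(\cdot)u$, $u\in\mathcal R$. There are therefore $N^{O(1)}$ possibilities for $U$ for each $S$.

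Let $j\notin S$ be in the support of $\delta$. By the maximality of $S$, some $u\in\mathcal R$ has $u_j\ne0$. Both $\ell\delta+u$ and $\ell\delta-u$ are admissible relations of 1-norm at most $4\ell^2$. Stability gives $|c(\lambda)u|\le\ell h$, and so $j\in U$.

*Step 3: short relations on $U$ are nearly tied.* We claim that every relation $v\in\{0,\pm1\}^U$ with $\|v\|_1\le2\ell$ satisfies

$$
|c(\lambda)v|\le5\ell^2h. \tag{1}
$$

For each $j\notin S$ in the support of $v$, choose $u^j\in\mathcal R$ as in the definition of $U$. Negate it if necessary so that its $j$th entry has the admissible sign. Put

$$
z=(1+2\ell^2)\delta+\sum_ju^j .
$$

On $S$ the entries of $\sum_ju^j$ are at most $2\ell^2$ in absolute value, while those of $\delta$ are nonzero. Outside $S$ all terms have admissible signs. Hence $z$ is admissible and is nonzero throughout the support of $v$, so both $z+v$ and $z-v$ are admissible relations. Since $|S|\le2\ell$, their 1-norms are at most

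$$
2\ell(1+2\ell^2)+2\ell^2(2\ell+1)+2\ell\le10\ell^3 .
$$

Stability now gives $|c(\lambda)v|\le-c(\lambda)z\le(1+2\ell^2)h+2\ell^2h$, which proves (1).

*Step 4: counting.* Among the relations $v$ of Step 3 fix one maximizing $|pv|$, and let $\tau$ solve $c(\tau)v=0$. This choice depends only on $U$. Since $\delta$ is one of the candidates, $|pv|\ge p\delta$, and (1) gives $|\tau-\lambda|\le5\ell^2(\lambda^+-\lambda)$. Consequently

$$
|\lambda^+-\tau|\le6\ell^2(\lambda^+-\lambda). \tag{2}
$$

Fix $\tau$ and the weight of $Y$. At most one $Y$ has $\lambda^+=\tau$. For the others, $|\lambda^+-\tau|=|c(\tau)\delta|/|p\delta|$ lies in one of $O(n^2\log^22n)$ intervals $[2^e,2^{e+1})$, by Lemma 2 applied to numerator and denominator. Fix $e$ as well. The intervals $(\lambda,\lambda^+)$ of the remaining sets $Y$ are disjoint, have length at least $2^e/(6\ell^2)$ by (2), and end within $2^{e+1}$ of $\tau$. There are at most $24\ell^2+1$ of them.

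Thus each $S$ accounts for $N^{O(1)}$ sets $Y$, and the proof is complete. $\square$

The two theorems combine because a random fragment of an optimal set determines the whole set up to a small Hamming distance.

**Theorem 3** $\ \mathrm{sh}(N)\le N^{O((\log\log N)^2)}$.

*Proof.* We bound the number of optimal sets in a system with $n\max|a_j|\le N$. Let $\mathcal C$ be a family of optimal sets, all within Hamming distance $k\le n$ of a set $X_0$.

Replace each $X\in\mathcal C$ by $X\triangle X_0$, negate the weights and profits of the items of $X_0$, and then replace every weight $a_j$ by $(n+1)a_j+1$. The result is a system in which two sets have equal weight only if they have equal size and had equal weight before the last replacement. The members of $\mathcal C$ are now optimal sets of size at most $k$, and their mutual distances are unchanged. By Lemma 1(a),

$$
|\mathcal C|\le N^{O(\log2k)}. \tag{3}
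$$

We claim that if $k\ge(\log N)^{100}$, then $\mathcal C$ can be divided into $N^{O(\log\log N)}$ families of diameter at most $k^{0.95}$. Let $\ell=\lceil k^{0.1}\rceil$ and $M=10\ell^3$, take $t$ as in Theorem 1, and put

$$
K=\lceil k/\ell\rceil+2Mt^2=O(k^{0.9}\log^2N).
$$

Assign the items independently and uniformly to parts $J_1,\dots,J_K$. A given part misses a given set of more than $k^{0.95}$ items with probability at most $\exp(-k^{0.95}/K)\le\exp(-\Omega(\log^3N))$. By (3), $K|\mathcal C|^2\le\exp(O(\log^2N))$. We may therefore fix a partition such that any two members of $\mathcal C$ that agree on some part are at distance at most $k^{0.95}$.

Let $X\in\mathcal C$ be optimal at $\lambda$. Fewer than $k/\ell$ parts contain more than $\ell$ items of $X$. By Theorem 1 there is then a part $J_i$ such that $X\cap J_i$ has size at most $\ell$ and is $M$-stable in $J_i$ at $\lambda$. Classify $X$ by one such pair $(i,X\cap J_i)$. By Theorem 2 there are $KN^{O(\log\log N)}$ classes, and the claim follows.

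Start with all optimal sets and $k=n$, and apply the claim repeatedly. Each time we return to the original system and take a member of the current family as $X_0$. After $O(\log\log N)$ rounds there are $N^{O((\log\log N)^2)}$ families, each of diameter less than $(\log N)^{100}$. By (3) each has $N^{O(\log\log N)}$ members. $\square$

## 4 Large Projections

We now construct knapsacks with many breakpoints. Notation in this section is independent of that in Section 3. The parameter $\lambda$ will have $E$ digits, and the optimal solution will reveal all of them. Each item, however, will record only $O(\sqrt E)$ digits, and the number of constraints aggregated into the knapsack row will be a small fraction of $E$. Two matrix decompositions make this possible.

The first depends on a large integer $\kappa$. Call a matrix over a number field *tame* if there is a positive integer at most $\exp(\kappa^{O(1)})$ whose product with every entry is an algebraic integer with all conjugates of modulus at most $\exp(\kappa^{O(1)})$. Tameness is preserved by Kronecker products of $\kappa^{O(1)}$ factors. It is also preserved by sums and products of boundedly many matrices of order at most $\exp(\kappa^{O(1)})$.

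**Lemma 3** *For every large $\kappa$ there is an odd $Q$ with $2^\kappa\le Q\le\exp(\kappa^{O(1)})$ such that the Fourier matrix of order $Q$ equals $S_0+P_0B_0$. Here $S_0$ has at most $Q^{1/\kappa}$ nonzero entries in each row and column, $B_0$ has at most $16^{-\kappa}Q$ rows, and both are tame over a cyclotomic field of degree at most $Q^2$ containing the $Q$th roots of unity.*

*Proof.* Baker and Harman [3] proved that, for large $x$, at least $x/(\log x)^{O(1)}$ primes $p\le x$ have no prime factor of $p-1$ exceeding $x^{0.3}$. Take $\rho=\kappa^4$ and $x=\rho^{10/3}$. Only $O(x/\sqrt\rho)$ integers up to $x$ are divisible by a prime power that exceeds $\rho$ and is not itself prime. We can therefore choose $\rho^3$ primes $p\in(\rho,x]$ for which every prime power dividing $p-1$ is at most $\rho$. Let $Q$ be their product.

For each such $p$, identify $\mathbb F_p^\times$ with a product of at most $\log x$ cyclic groups $\{0,\dots,d-1\}$ with $d\le\rho$. Let $0\in\mathbb F_p$ have *height* zero, and let any other element have height one plus the sum of its coordinates. Call a matrix *lower* if at each nonzero off-diagonal entry the row has greater height than the column, and *upper* if its transpose is lower. Each property is preserved by products.

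With its columns permuted by inversion, the Fourier matrix of order $p$ is

$$
\begin{pmatrix}1&\mathbf 1^T\\ \mathbf 1&C\end{pmatrix}
=\begin{pmatrix}1&0\\ \mathbf 1&I\end{pmatrix}
\begin{pmatrix}1&0\\0&C-\mathbf 1\mathbf 1^T\end{pmatrix}
\begin{pmatrix}1&\mathbf 1^T\\0&I\end{pmatrix},
$$

where $C_{\alpha\beta}$ depends only on $\alpha/\beta$. Hence $C-\mathbf 1\mathbf 1^T=\Phi D\Phi^{-1}$, where $\Phi$ is a Kronecker product of Fourier matrices $\Phi_d$ of orders $d\le\rho$. The matrix $D$ is diagonal, and its entries are signed sums of at most $2p$ roots of unity.

The leading minors of $\Phi_d$ are nonzero Vandermonde determinants, so $\Phi_d=G_dG_d'$ with $G_d$ lower and $G_d'$ upper triangular. The entries of these factors are minors divided by leading minors. Minors are algebraic integers of degree at most $\rho$ with conjugates bounded by $\rho!$, so multiplying by the norms of the leading minors shows that the factors are tame. Their inverses $G_d'\Phi_d^{-1}$ and $\Phi_d^{-1}G_d$ are tame as well.

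Writing $G,G'$ for the Kronecker products of these factors, we have $\Phi D\Phi^{-1}=G\,(G'DG'^{-1})\,G^{-1}$. The displayed matrix is thus a product of four tame matrices, alternately lower and upper. All entries lie in the cyclotomic field of order $Q\prod(p-1)\le Q^2$.

By the Chinese remainder theorem, the Fourier matrix of order $Q$ is the Kronecker product of those of orders $p$, up to permutations of rows and columns. So we may write it as $A_1A_2A_3A_4$, with each $A_t$ a Kronecker product of lower matrices or of upper matrices. At a nonzero entry of $A_t$, the Hamming distance between the two indices is at most the absolute difference of their total heights.

Let $\Delta=\rho^3/(56\kappa)$. Let $Z$ be the diagonal 0-1 matrix selecting the indices whose total height is within $\Delta$ of the mean, and put

$$
S_0=ZA_1ZA_2ZA_3ZA_4Z .
$$

Its nonzero entries join indices at distance at most $8\Delta$. Each row and column therefore has at most $(\rho^3x+1)^{8\Delta}\le\rho^{56\Delta}\le Q^{1/\kappa}$ of them.

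Individual heights are $O(\rho\log\rho)$. By Hoeffding's inequality, $I-Z$ has at most $2Q\exp(-\Omega(\kappa^2/\log^2\kappa))\le16^{-\kappa}Q/5$ nonzero rows. Finally,

$$
A_1A_2A_3A_4-S_0=\sum_{t=0}^4A_1\cdots A_t\,\big[(I-Z)A_{t+1}Z\cdots A_4Z\big],
$$

and we let $B_0$ consist of the nonzero rows of the five bracketed matrices. $\square$

**Lemma 4** *For every large integer $L$ there are an integer $E\le\exp(L^{O(1)})$ with $F:=E^{1/(4L)}\ge2L$, integers $\nu_1<\dots<\nu_E$, and an integer matrix $B$ with $E$ columns, at most $E/L$ rows and entries of modulus at most $\exp(L^{O(1)})$, with the following property. For $0<\eta<1$, let $T_{ll'}=\eta^{\nu_l+\nu_{l'}}$ if $l'<l$ and $T_{ll'}=0$ otherwise. Then there are real matrices $K,\Pi,\Theta$ with*

$$
T=K+B^T\Pi+\Theta B .
$$

*The matrix $K$ is strictly lower triangular. Each row of $K$ and of $\Pi$ has at most $F$ nonzero entries. The entries in column $l'$ of $K$ and of $\Pi$ have modulus at most $C\eta^{2\nu_{l'}+1}$, where $C$ depends only on $L$.*

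*Proof.* Apply Lemma 3 with $\kappa=64L$, and put

$$
g=(Q+1)/2,\qquad h=\lceil\log Q\rceil,\qquad m=\kappa h,\qquad E=g^m .
$$

Then $2^m\le Q^h$, and $E\ge Q^{m/2}$ gives $F\ge Q^{8h}$. Let $V$ consist of the first $g$ columns of the Fourier matrix, and restrict $S_0$ and $B_0$ to these columns.

For $0\le m'<m$, expand $V^{\otimes m'}=(S_0+P_0B_0)^{\otimes m'}$. Let $S$ be the sum of the terms with fewer than $h$ factors $P_0B_0$. It has at most $2^mQ^hQ^{m/\kappa}\le Q^{3h}$ nonzero entries in each row and column.

In each remaining term, factor out on the left the Kronecker product having $P_0$ in $h$ of the positions occupied by $P_0B_0$ and the identity elsewhere. This left factor has at most $Q^h$ nonzero entries per column. The right factor is tame, since $P_0B_0=V-S_0$, and it has at most $16^{-m}Q^{m'}\le8^{-m}g^{m'}$ rows.

If $\zeta$ is a root of unity generating the field, every element $\xi$ of the field is a fixed linear combination of at most $Q^2$ traces $\mathrm{Tr}(\zeta^t\xi)$. After clearing denominators, each right factor is therefore a complex combination of at most $Q^2$ integer matrices with entries bounded by $\exp(L^{O(1)})$. Stacking all of these gives

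$$
V^{\otimes m'}=S+PB_{m'},
$$

where $B_{m'}$ is an integer matrix with at most $Q^24^{-m}g^{m'}$ rows and $P$ has at most $Q^h$ nonzero entries per column.

Index $1,\dots,E$ by the strings $l\in\{0,\dots,g-1\}^m$ in lexicographic order, and let $\nu_l=\sum_il_i(2g)^{m-i}$. The part of $T$ below the diagonal splits into blocks. The rows of a block share a prefix of length $i$, and its columns share a prefix that differs from it only in having a smaller last symbol. Such a block equals $\theta H$, where $H$ is the Kronecker product over $i'>i$ of the matrices $(X_{i'}^{\alpha+\beta})_{0\le\alpha,\beta<g}$ with $X_{i'}=\eta^{(2g)^{m-i'}}$. Since

$$
2(g-1)\sum_{i'>i}(2g)^{m-i'}\le(2g)^{m-i}-1,
$$

the scalar $\theta$ is at most $\eta^{2\nu_{l'}+1}$ for every column $l'$ of the block.

Because $\alpha+\beta\le Q-1$, Fourier inversion writes each factor of $H$ as $V^TD_{i'}V$, with $D_{i'}$ diagonal and of entries at most 1 in modulus. With $m'=m-i$ and $D$ the Kronecker product of the $D_{i'}$,

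$$
H=S^TDS+B_{m'}^T\,(P^TDS)+\big((V^{\otimes m'})^TDP\big)\,B_{m'} . \tag{4}
$$

Let $B$ contain, for each $i$ and each prefix of length $i$, one copy of $B_{m-i}$ on the columns with that prefix. It has at most $mQ^24^{-m}E\le E/L$ rows.

Multiply (4) by $\theta$, sum over the blocks, and take real parts. The three terms give $K$, $B^T\Pi$ and $\Theta B$. A row of $K$ or $\Pi$ receives at most $Q^{6h}$ entries from each of at most $mg$ blocks, hence at most $Q^{8h}\le F$ in all. The bound on the entries holds because $S$ and $P$ do not depend on $\eta$. $\square$

**Theorem 4** *There is an absolute constant $\gamma>0$ such that $\mathrm{sh}(N)\ge N^{(\log\log N)^\gamma}$ for all large $N$.*

*Proof.* Take the data of Lemma 4, let $H\ge1$ bound the moduli of the entries of $B$, and let $w\ge2E^2H$ be an integer. For $d\in\{0,\dots,w-1\}^E$, each entry of $Bd$ takes at most $w^2$ values. Hence for some vector $\beta$ the set $\mathcal D$ of such $d$ with $Bd=\beta$ has at least $w^{E/2}$ members. Put $\lambda(d)=\sum_l\eta^{\nu_l}d_l$. The number $\eta$ is chosen last, and in estimates involving $\eta$ the implied constants may depend on $L$ and $w$.

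*Nodes and multipliers.* Introduce nodes in the order $1,1^*,2,2^*,\dots,E,E^*$, with scales

$$
A_l=\eta^{2\nu_l},\qquad A_{l^*}=\sqrt\eta\,A_l .
$$

Each scale is at most $\sqrt\eta$ times the preceding one. Given $d\in\mathcal D$, the *intended values* of the nodes are $\bar z_l=\bar z_{l^*}=d_l$.

There will be $r\le3E/L$ constraints. One belongs to each row $i$ of $B$, and its multiplier is $y_i(d)=\sum_l\Pi_{il}\bar z_l$. One belongs to each residue $i$ modulo $\lceil E/L\rceil$, and its multiplier is $y_i(d)=\sum_{l\equiv i}A_{l^*}\bar z_l$. In both cases $y_i(d)=\pi_i\bar z$, where $\pi_i$ is supported on at most $F$ unstarred nodes and $\pi_{iv}=O(\sqrt\eta A_v)$.

Writing $i(l)$ for the residue of $l$, give each node an affine function of $(\lambda,y,z)$:

$$
s_l=\eta^{\nu_l}\lambda-\sum_iB_{il}y_i-(\Theta\beta)_l-\sum_{l'<l}K_{ll'}z_{l'^*},
$$

$$
s_{l^*}=y_{i(l)}-\sum_{l'<l,\ l'\equiv l}A_{l'^*}z_{l'} .
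$$

The coefficient of $y$ in $s_v$ is an integer vector $e_v$ with entries bounded by $H$. A variable $z_{v'}$ occurs in $s_v$ only if $v'$ precedes $v$, and its coefficient is then $O(\sqrt\eta A_{v'})$.

At $(\lambda(d),y(d),\bar z)$, Lemma 4 gives $s_l=\eta^{\nu_l}\lambda(d)-(Td)_l=\sum_{l'\ge l}\eta^{\nu_l+\nu_{l'}}d_{l'}$. The earlier terms cancel in $s_{l^*}$ as well. Thus for every node $v$,

$$
s_v(\lambda(d),y(d),\bar z)=A_v(\bar z_v+O(\eta)). \tag{5}
$$

Draw an arc from $v$ to $v'$ if $z_{v'}$ occurs in $s_v$. Let $R_i$ be the set of nodes reachable from the support of $\pi_i$, including that support. Outdegrees are at most $F$, and paths alternate between starred and unstarred nodes. Every arc decreases the index, and an arc leaving a starred node decreases it by at least $E/L$. A path from an unstarred node therefore has at most $2L$ nodes, and

$$
|R_i|\le2F^{2L}=2\sqrt E .
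$$

*Items.* For each constraint $i$ create a class of items $(i,z,u)$, where $z\in\{0,\dots,w-1\}^{R_i}$ and $u$ is an integer with $|u|\le w^2$. Put

$$
\Lambda_{i,z,u}(\lambda,y)=\sum_{v\in R_i}\Big(z_v\,s_v(\lambda,y,z)-\tfrac12A_vz_v^2\Big)+u\,(y_i-\pi_iz).
$$

The *profit* of the item is $\Lambda_{i,z,u}(\lambda,0)$, which is affine in $\lambda$ and independent of $d$. Its *column* is the coefficient of $y$, an integer vector with entries bounded by $2w^2$. A *selection* consists of one item from each class, with columns summing to zero. The profit of a selection equals the sum of its values $\Lambda(\lambda,y)$, whatever $y$ may be.

Fix $d\in\mathcal D$ and evaluate at $(\lambda(d),y(d))$. We claim that the maximizers of $\Lambda$ in class $i$ are exactly the items with $z=\bar z$ on $R_i$. For these items the last term vanishes, so $u$ is immaterial. For any other $z$, let $v$ be the first node at which it differs from $\bar z$, and compare the terms.

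- The terms before $v$ are unchanged.
- By (5), the term of $v$ decreases by at least $A_v(\tfrac12-O(\eta))$.
- By (5) and the bounds on the coefficients, every later term, including the term in $u$, is $O(\sqrt\eta A_v)$ for both $z$ and $\bar z$.

The claim follows for small $\eta$, simultaneously for all $d$ and $i$.

With $z=\bar z$ in every class, constraint $i$ determines the value of $u$ in class $i$. This value has modulus at most $r\cdot2E\cdot wH\le w^2$, so it is available. There is consequently a unique most profitable selection at $\lambda(d)$. It determines $d$, since $l\in R_{i(l)}$ for every $l$.

*A single knapsack row.* Write weights in base $w^3$ with $2r+1$ digits. The lowest $r$ digits of an item are the entries of its column, each increased by $2w^2$. The next $r$ digits are the unit vector of its class, and the leading digit is 1. The corresponding digits of $b$ are $2rw^2$, 1 and $r$.

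A set of weight $b$ has at most $r$ items, so no carries occur in adding its weights. The sets of weight $b$ are therefore exactly the selections. After adding a large multiple of the weight vector to the profits, the $|\mathcal D|$ selections found above are unique optima of $(K_\lambda)$. They give distinct vertices of a planar projection.

We have $b\le w^{6r+1}$ and $n\le w^{2\sqrt E+3}$, so $nb\le w^{20E/L}$. Given a large $N$, take $L=\lfloor(\log\log N)^{2\gamma}\rfloor$, with $\gamma$ small enough that $E$ and $H$ are at most $\sqrt{\log N}$. Then $w=\lfloor N^{L/(20E)}\rfloor$ exceeds $2E^2H$, and

$$
\mathrm{sh}(N)\ge w^{E/2}\ge N^{L/80}\ge N^{(\log\log N)^\gamma}. \qquad\square
$$

## 5 Conclusions

The largest planar projection of a knapsack polyhedron with $nb\le N$ has been shown to have between $N^{(\log\log N)^\gamma}$ and $N^{O((\log\log N)^2)}$ vertices. In this respect the knapsack network is far simpler than a general network of its size, although it falls just short of pseudopolynomial behavior. The upper bound extends to general integer variables, with or without upper bounds, since such a polyhedron is a linear image of a 0-1 knapsack polyhedron with at most $nb$ items.

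The upper bound has immediate algorithmic consequences. Eben-Chaime's algorithm [9] solves the parametric problem with $O(nb)$ arithmetic operations per breakpoint. By Theorem 3 it uses $N^{O((\log\log N)^2)}$ operations in all, however large the profits are. Within the same bound one can list the extreme supported points of a bicriteria knapsack problem. One can also maximize any quasiconvex function of $px$ and $qx$ given by an evaluation oracle, since the maximum is attained at a vertex of the projection.

For separation, Theorem 3 bounds the number of pieces of the dual objective in Boyd's formulation along any line. Theorem 4, with the profits scaled into the unit cube, shows that tracing all of the pieces along a prescribed line cannot always be done in pseudopolynomial time. Neither result settles whether there is a pseudopolynomial combinatorial separation algorithm.

Finally, the correct power of $\log\log N$ remains open. The square in Theorem 3 arises because the halving argument is paid for anew in each of $O(\log\log N)$ rounds. Sharing this cost among the rounds would give $N^{O(\log\log N)}$.
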